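# The Worst-Case Degree of Polynomial Ranking Supermartingales for Random-Walk Loops is Θ(n/log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider loops that add a bounded random vector with positive-definite covariance to their $n$ variables as long as a conjunction of linear inequalities holds. We ask how far the degree of a template must be raised to find a polynomial ranking supermartingale (pRSM) for such a loop, provided that one exists. We prove that the worst-case answer is $\Theta(n/\log n)$. The upper bound is independent of the guard and of the distribution, and it holds for every drift. The lower bound is attained by uniform steps and rational guards, with no restriction on the size of the guard. For demonic choice among finitely many such steps, all of mean zero, we prove the explicit upper bound $\max\{2,n\}$. The proofs relate ranking supermartingales to the geometry of cones spanned by spherical designs.

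## 1 Introduction

*Polynomial Ranking Supermartingales.* A ranking supermartingale is a non-negative function of the program state whose expectation drops by a fixed amount at each step. It certifies that the expected termination time is finite [5, 7]. Chatterjee, Fu and Goharshady [6] introduced polynomial ranking supermartingales (pRSMs) and synthesized them through Positivstellensätze. Their motivating example is a Gambler's Ruin program, which has a quadratic pRSM but no linear one.

*The Degree Question.* The algorithm of [6] starts by fixing a degree $d$, and its decidability result is also for fixed $d$. All pRSMs displayed in its experiments have degree at most two, including those for random walks. Is degree two always enough for random walks? If not, how does the necessary degree depend on the program? We study this question for loops

$$\textbf{while } Ax\ge b \textbf{ do } x:=x+r \textbf{ od},$$

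where $x\in\mathbb R^n$ and $r$ is a bounded random vector with positive-definite covariance.

*Previous Results.* Three lines of work are relevant.

- *Completeness and decidability.* Deterministic single-path loops with compact semialgebraic guards and continuous semialgebraic updates terminate iff they have a polynomial ranking function [15]. For stochastic reach-avoid problems on compact sets, Xue [18] obtains polynomial certificates of sufficiently large degree under regularity assumptions. Giesl, Giesl and Hark [13] decide termination of integer random-walk loops whose guard is a single inequality.
- *Size of certificates.* In related settings the dimension does not bound the size of a certificate. This is so for the degree of polynomial Lyapunov functions [19], and for the depth of multiphase-linear ranking functions of affine loops with two variables [1].
- *Random walks in cones.* Exit times from a cone are governed by the homogeneity exponent of its positive harmonic function [4, 11]. Denisov, Elizarov and Wachtel [10] give polynomial formulae for the moments of exit times of certain lattice walks in planar wedges. By a classical argument going back to Barta [2], the exponent also bounds the degree of non-negative superharmonic forms on the cone. This bound depends on the cone. Already in the plane it tends to infinity as the cone narrows.

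To the best of our knowledge, no bound on the necessary degree of a pRSM in terms of $n$ alone was known for these loops.

*Our Contributions.* We prove the following.

1. *Upper Bound.* A loop of the above form with $n\ge2$ variables that has a pRSM has one of degree $O(n/\log n)$, with an absolute implied constant (Theorem 1).
2. *Matching Lower Bound.* For every large $n$, some loop with uniform steps and a rational guard has a pRSM, but only of degree $\Omega(n/\log n)$ (Theorem 2). The guard may be very large.
3. *Nondeterminism.* Suppose that a demon chooses among finitely many bounded mean-zero steps with positive-definite covariances. If a pRSM exists, then one of degree at most $\max\{2,n\}$ exists (Theorem 3).

*Technical Contributions and Novelty.* The two main ideas are as follows.

1. The failure of a template of degree four is informative. By duality, it places an approximate spherical 4-design inside the recession cone of the guard. We show that a Gaussian vector can then be moved into the cone, with probability at least $1/2$, by a fixed shift of squared length $O(n/\log n)$. This excludes all higher degrees.
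2. Conversely, a cone spanned by suitably scaled designs of strengths $2,\dots,d$ defeats every template of degree at most $d$. For $d$ a small multiple of $n/\log n$, we show that a harmonic form of degree $4d$ is nevertheless positive on this cone.

Several ingredients are borrowed. Lemma 3 is a Gaussian form of Barta's inequality. Lemma 6 uses zeros of Gegenbauer polynomials, as do bounds on the covering radius of designs [12]. Lemma 7 uses greedy approximation in the style of Maurey and Jones [14]. The proof of Theorem 3 is inspired by Barthe's reverse Brascamp–Lieb inequality [3].

*Organization of the Paper.* Sect. 2 defines the programs, and Sect. 3 turns the degree question into a question about cones. Sect. 4 and Sect. 5 give the upper and lower bounds. Sect. 6 treats nondeterminism, and Sect. 7 concludes. Full proofs are in the appendices.

## 2 Random-Walk Loops

### 2.1 Basic Notations and Concepts

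We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\Delta$ for the Laplacian, and $t_+$ for $\max\{t,0\}$. Logarithms are natural. A *form* is a homogeneous polynomial, and a *cone* is a closed convex cone. The standard Gaussian measure is $\gamma$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$.

We use the *mean-value inequality*: if $\Delta p\le0$ on a ball, then the value of $p$ at the centre is at least its average over the ball. Consequently, a non-zero polynomial with $p\ge0$ and $\Delta p\le0$ on a cone is positive in the interior of that cone.

### 2.2 The Programs

**Definition 1 (Random-Walk Loop).** A *random-walk loop* is a program

$$\textbf{while } Ax\ge b \textbf{ do } x:=x+r \textbf{ od}$$

over $x\in\mathbb R^n$ such that:

- $A$ has at least one row, no row of $A$ is zero, and the set $\Gamma=\{x: Ax\ge b\}$ is non-empty;
- $r$ is a bounded random vector with positive-definite covariance, sampled afresh in each iteration.

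In a *demonic random-walk loop*, the body uses nested statements "**if** $\star$" to select one of the assignments $x:=x+r_j$ $(1\le j\le l)$, where each $r_j$ is as above. The case $l=1$ is a random-walk loop. A loop is *fair* if every $r_j$ has mean zero.

The initial valuation lies in $\Gamma$. Fix any $R$ that bounds the entries of $Ar_j$ in absolute value. The invariant at the loop head is $I=\{x:Ax\ge b-R\mathbf 1\}$, and the invariant inside the body is $\Gamma$. The *cone of the loop* is $C=\{x:Ax\ge0\}$.

**Example 1.** In our running example, $n$ gamblers play independent fair games until one of them is in debt:

$$\textbf{while } x_1\ge0\wedge\dots\wedge x_n\ge0 \textbf{ do } x:=x+r \textbf{ od},$$

with $r$ uniform on $\{-1,1\}^n$. The cone of this loop is the non-negative orthant.

## 3 The Degree of Polynomial Ranking Supermartingales

We recall the definition from [6], specialized to our programs. As observed there, the required decrease can be normalized to $1$ and the terminal value to $-1$.

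**Definition 2 (pRSM [6]).** A *$d$-pRSM* assigns to each non-terminal label $\ell$ a polynomial $\eta(\ell,\cdot)$ of degree at most $d$ that is non-negative on the invariant at $\ell$. For every $x\in\Gamma$ and every demonic choice, the expected value of $\eta$ after one step from $(\ell,x)$ must be at most $\eta(\ell,x)-1$.

For a loop $P$, let $\deg(P)$ be the least $d$ for which a $d$-pRSM exists, and let $\deg(P)=\infty$ if there is none. Our problem is to determine the largest *finite* value of $\deg(P)$ over loops with $n$ variables.

Put $\mathcal D_jg(x)=\mathbb E\,g(x+r_j)-g(x)$. We call a polynomial $g$ a *ranking polynomial* if $g\ge0$ and $\mathcal D_jg\le-1$ on $\Gamma$ for all $j$. The next two lemmas are proved in Appendix A and allow demonic choice.

**Lemma 1.** *The polynomial that a pRSM assigns to the loop head is a ranking polynomial and is non-negative on $I$. Conversely, a ranking polynomial of degree at most $d$ that is non-negative on $I$ yields a $d$-pRSM.*

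For fair loops, the leading form of a ranking polynomial carries most of the information. Let $\Sigma_j$ be the covariance of $r_j$, and put $\Delta_jp=\operatorname{tr}(\Sigma_j\nabla^2p)$.

**Definition 3 (Witness).** A *witness* is a non-zero form $p$ of degree at least two such that $p\ge0$ and $\Delta_jp\le0$ on $C$ for all $j$. It is *strict* if all these inequalities are strict on $C\setminus\{0\}$. When only a cone is given, the single operator $\Delta$ is understood.

**Lemma 2.** *For a fair loop, the following hold.*

1. *The leading form of every ranking polynomial is a witness.*
2. *If $C$ has empty interior, then a 2-pRSM exists.*
3. *A strict witness of degree $k$ yields a $k$-pRSM.*

**Example 2.** The loop of Example 1 never has a 2-pRSM. Indeed, if $g$ has degree at most two and is non-negative on the orthant, then the coefficients of $x_1^2,\dots,x_n^2$ are non-negative, and $\mathcal Dg$ is their sum.

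For $n=5$, let $s=\sum_i x_i$ and

$$p=\sum_i x_i(2x_i-s)^2+\tfrac16\sum_i x_i^3 .$$

The first sum equals $\sum_i x_i^3-\sum_{i\ne j}x_i^2x_j+6\sum_{i<j<k}x_ix_jx_k$. Hence $\Delta p=6s-8s+s=-s$, and $p$ is a strict witness. Five gamblers therefore need degree exactly three.

## 4 The Upper Bound

To treat loops with and without drift together, we consider non-zero polynomials $f$ and numbers $k\ge0$ such that

$$f\ge0\quad\text{and}\quad\Delta f-\langle x,\nabla f\rangle+kf\le0\qquad\text{on }C.\tag{$\dagger$}$$

By Euler's identity, a witness of degree $k$ satisfies $(\dagger)$. The first lemma bounds $k$ through a test function.

**Lemma 3.** *Suppose that $(\dagger)$ holds, and let $w\in\mathbb R^n$. Let $\chi\not\equiv0$ be locally Lipschitz, with $\chi$ and $\nabla\chi$ of at most polynomial growth, and suppose that $\chi(x)=0$ whenever $x+w\notin C$. Then*

$$\sqrt k\le\frac{\|\nabla\chi\|_\gamma}{\|\chi\|_\gamma}+\frac{|w|}2 .$$

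The second lemma describes the cones that have no strict quartic witness.

**Lemma 4.** *If a cone $C\subseteq\mathbb R^n$ has no strict witness of degree four, then there is a finitely supported random unit vector $u\in C$ such that, for all $z\in\mathbb R^n$,*

$$\mathbb E\langle u,z\rangle^2\ge\frac{|z|^2}{6n},\qquad \mathbb E\langle u,z\rangle^4\le\frac{121\,|z|^4}{n^2}.$$

Averages of $u$ with non-negative weights stay in $C$. We use exponential weights to reproduce a given Gaussian vector up to a fixed shift and a small error. The fourth-moment bound permits an exponent of order $\sqrt{\log n}$, which is the source of the logarithm.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. If a cone $C\subseteq\mathbb R^n$, $n\ge1$, has no strict witness of degree four, then $C$ has non-empty interior, and $(\dagger)$ implies $k\le c_0n/\log(2n)$.*

For a loop with drift, we treat the direction of the drift as a time variable. This gives the upper bound (proofs in Appendix B).

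**Theorem 1 (Upper Bound).** *There is an absolute constant $c_1$ such that, for every random-walk loop $P$ with $n\ge2$ variables, either $P$ has a 4-pRSM or all its ranking polynomials have degree at most $c_1n/\log n$. Moreover,*

$$\deg(P)<\infty\quad\Longrightarrow\quad\deg(P)\le c_1\,\frac n{\log n}.$$

**Remark 1 (Size of Templates).** One template per label, with $2^{O(n\log\log n/\log n)}$ monomials, thus suffices for all random-walk loops with $n$ variables that have a pRSM. This concerns the degree of the pRSM itself. We make no claim about the multipliers in a Positivstellensatz representation.

## 5 The Lower Bound

### 5.1 The Construction

Fix the constants

$$\Lambda=4608,\qquad z_0=512\,e^9\Lambda,\qquad c=\frac1{8\Lambda z_0}.$$

For large $n$, let $D$ be the largest multiple of $4$ not exceeding $cn/\log(2n)$, and put $d=D/4$. Write $N=n-1$ and $x=(m,y)\in\mathbb R\times\mathbb R^N$.

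For each $k$, Carathéodory's theorem gives a subset $X_k$ of the unit sphere $S^{N-1}$, with positive weights, on which every polynomial of degree at most $k$ has the same average as on the sphere. Such a set is a weighted spherical $k$-design (cf. [9]), and it can be chosen with

$$|X_k|\le\binom{N+k}{k}\le n^k .$$

Put $\varepsilon_k=\sqrt{k/(36n)}$. The *atoms of level $k$* are the vectors $(\varepsilon_k,\omega)$ with $\omega\in X_k$. Let $C_0$ be the cone spanned by the atoms of levels $2,\dots,d$.

After averaging over rotations of $y$, a form of degree $k$ cannot distinguish the atoms of level $k$ from a wide circular cone. This excludes low degrees.

**Lemma 5.** *For large $n$, the cone $C_0$ has no witness of degree at most $d$.*

### 5.2 A Witness of Higher Degree

A strict witness can be assembled from any sufficiently economical cover by spherical caps.

**Lemma 6.** *Let $C\subseteq\mathbb R^n$ be a cone with $n\ge3$, let $D\ge2$ be even, and put $\rho=2\sqrt{D/n}$. Suppose that finitely many unit vectors $v_i$ and numbers $\theta_i>\rho$ satisfy the following conditions:*

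- *every unit vector $x\in C$ has $\langle x,v_i\rangle\ge\theta_i$ for some $i$;*
- $\sum_i(\theta_i^2/\rho^2-1)^{-D/2}<1$.

*Then $C$ has a strict witness of degree $D$.*

**Lemma 7.** *For large $n$, the cone $C_0$ has such a cover, with $D$ as in Sect. 5.1.*

Together these lemmas give the lower bound (proofs in Appendix C).

**Theorem 2 (Lower Bound).** *There is an absolute constant $c_2>0$ such that, for every sufficiently large $n$, there is a rational matrix $A$ for which the loop*

$$P:\qquad\textbf{while } Ax\ge0\textbf{ do }x:=x+r\textbf{ od},\qquad r\text{ uniform on }[-1,1]^n,$$

*satisfies $c_2n/\log n\le\deg(P)<\infty$.*

**Remark 2 (Invariants).** A stronger invariant does not evade this lower bound. From an initial valuation in the interior of $C$, every interior point is reachable by small steps along a segment. Every invariant therefore contains the interior of $C$ at both non-terminal labels. By continuity, the head polynomial of any pRSM is still a ranking polynomial.

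## 6 Demonic Nondeterminism

The failure of degree two already has a consequence. It is asymptotically weaker than Theorem 1, but it is explicit and survives demonic choice (proof in Appendix D).

**Theorem 3.** *Let $P$ be a fair demonic random-walk loop with $n$ variables. Either $P$ has a 2-pRSM, or all its ranking polynomials have degree at most $n$. In particular, $\deg(P)<\infty$ implies $\deg(P)\le\max\{2,n\}$.*

**Example 3.** The hypothesis $\deg(P)<\infty$ cannot be replaced by finite expected termination time. Take $n=3$ in Example 1. The number of iterations is the minimum of three independent hitting times with tails $O(t^{-1/2})$, so it has finite mean.

By Example 2 and Theorem 3, a ranking polynomial $g$ would be cubic. Average its leading form $p$ over permutations of the variables, obtaining

$$\alpha\sum_i x_i^3+\beta\sum_{i\ne j}x_i^2x_j+\delta x_1x_2x_3 .$$

The witness conditions give $\alpha\ge0$, $\alpha+\beta\ge0$ and $6\alpha+4\beta\le0$, so $\alpha=\beta=0$. Since $p\ge0$ on the orthant, $p$ itself vanishes on the boundary of the orthant, and so it is a multiple of $x_1x_2x_3$. This monomial vanishes on the axes and is annihilated by $\mathcal D$. The argument of Example 2 now gives $\mathcal Dg\ge0$, a contradiction.

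## 7 Conclusion and Future Work

We showed that the largest finite value of $\deg(P)$ over random-walk loops with $n$ variables, polyhedral guards and bounded non-degenerate steps is $\Theta(n/\log n)$. For fair demonic loops, Theorems 2 and 3 place it between $\Omega(n/\log n)$ and $n$, and we leave this gap open. Our constants are far from optimal. Further directions are (a) guards with polynomially many inequalities, (b) singular covariances, which model program parameters, and (c) demonic choice among steps with drift.

## Appendix A. Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** The first claim follows by chaining the decrease conditions from the loop head through each assignment.

For the converse, let $h(\ell)$ be the distance from the head to $\ell$ in the control flow graph. Take $L\ge1+\max_\ell h(\ell)$ and put $\eta(\ell,x)=Lg(x)+L-h(\ell)$. This is non-negative on the invariants, and it drops by $1$ on entering the body and at each demonic choice. At an assignment label $\ell$ and for $x\in\Gamma$, the expected next value is

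$$Lg(x)+L\,\mathcal D_jg(x)+L\le Lg(x)\le\eta(\ell,x)-1.\qquad\square$$

**Proof of Lemma 2.** Let $g$ have degree $k$ and leading form $p$. Since the loop is fair, Taylor's formula gives

$$\mathcal D_jg=\tfrac12\Delta_jp+(\text{terms of degree at most }k-3).\tag{1}$$

(1) An affine $g$ has $\mathcal D_jg=0$, so a ranking polynomial has $k\ge2$. For $x_0\in\Gamma$ and $u\in C$, the ray $x_0+su$ $(s\ge0)$ lies in $\Gamma$. Letting $s\to\infty$ gives $p(u)\ge0$ and $\Delta_jp(u)\le0$.

(2) No $x$ satisfies $Ax>0$. By Gordan's theorem, $\lambda^{\mathsf T}A=0$ for some non-zero $\lambda\ge0$. If $a$ is a row with a positive multiplier, then $\langle a,x\rangle$ is bounded on $I$ from both sides. For large $M$, the polynomial $(M-\langle a,x\rangle^2)/\min_ja^{\mathsf T}\Sigma_ja$ meets the conditions of Lemma 1.

(3) By part (2), we may assume that $h+\mathbb B\subseteq C$ for some $h$. Then $Ah>0$, so $I+s_0h\subseteq C$ for some $s_0$. For $x\in I$ and $s>0$, the point $z=x+(s_0+s)h$ satisfies $z+s\mathbb B\subseteq C$. The origin is not interior to $C$, so $|z|\ge s$.

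Let $p$ be the strict witness. By compactness and homogeneity, $\Delta_jp(z)\le-\delta|z|^{k-2}$ on $C$ for some $\delta>0$. For large $s$, Eq. (1) gives $\mathcal D_jp(z)\le-\delta/4$ at all the points $z$ above. Apply Lemma 1 to $g(x)=(4/\delta)\,p(x+(s_0+s)h)$. $\square$

## Appendix B. Proofs for the Upper Bound

**Proof of Lemma 3.** Put $\psi(x)=\chi(x-w)e^{\langle w,x\rangle/2}$, and put $\varphi=\psi^2/(f_++\delta)$ for $\delta>0$. Both functions vanish outside $C$. They are locally Lipschitz, and they and their gradients grow at most exponentially. By $(\dagger)$ and Gaussian integration by parts,

$$k\int\varphi f\,d\gamma\le\int\langle\nabla\varphi,\nabla f\rangle\,d\gamma=\int_C\left(\frac{2\psi\langle\nabla\psi,\nabla f\rangle}{f+\delta}-\frac{\psi^2|\nabla f|^2}{(f+\delta)^2}\right)d\gamma\le\|\nabla\psi\|_\gamma^2 .$$

Since $f>0$ almost everywhere on $C$, letting $\delta\to0$ gives $k\|\psi\|_\gamma^2\le\|\nabla\psi\|_\gamma^2$. Translating by $w$, we have

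$$\|\psi\|_\gamma=e^{|w|^2/4}\|\chi\|_\gamma,\qquad\|\nabla\psi\|_\gamma=e^{|w|^2/4}\|\nabla\chi+\chi w/2\|_\gamma .$$

The triangle inequality finishes the proof. $\square$

**Proof of Lemma 4.** On the space of quartic forms, consider the functionals $p\mapsto p(u)$ and $p\mapsto-\Delta p(u)$, for unit vectors $u\in C$. They form a compact set. Its convex hull contains $0$, since otherwise a separating form would be a strict witness. Hence there are finitely supported non-negative measures $\pi,\nu$ on the unit vectors of $C$, not both zero, with

$$\int p\,d\pi=\int\Delta p\,d\nu\qquad\text{for all quartic forms }p .$$

Taking $p=|x|^4$ shows that the mass of $\pi$ is $4(n+2)$ times that of $\nu$. Normalize $\pi$ to a probability measure, and let $u$ have law $\pi$. Taking $p=\langle x,z\rangle^4$ gives

$$\mathbb E\langle u,z\rangle^4=|z|^2\,z^{\mathsf T}Qz,\qquad Q=12\int vv^{\mathsf T}d\nu(v),\qquad\operatorname{tr}Q=\frac3{n+2}.\tag{2}$$

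Applying the Laplacian in $z$, we obtain

$$12\,\mathbb E\langle u,z\rangle^2=(2n+8)\,z^{\mathsf T}Qz+2|z|^2\operatorname{tr}Q\ge\frac{6|z|^2}{n+2}.$$

This implies the first inequality.

For $n=1$ the second inequality is trivial. Otherwise let $z,z'$ be orthonormal eigenvectors of $Q$ for its largest and smallest eigenvalues $\lambda,\lambda'$. Evaluate (2) at $sz+tz'$ and compare the coefficients of $s^2t^2$. With Cauchy–Schwarz, this gives

$$\lambda+\lambda'=6\,\mathbb E\big[\langle u,z\rangle^2\langle u,z'\rangle^2\big]\le6\sqrt{\lambda\lambda'} .$$

Thus $\lambda\le36\lambda'\le36\operatorname{tr}Q/n\le121/n^2$, and (2) gives the claim. $\square$

**Proof of Proposition 1.** Take $u$ from Lemma 4. By Cauchy–Schwarz, $\mathbb E\langle u,z\rangle^2\le11|z|^2/n$. Hence the vector $\bar u=\sqrt n\,\mathbb Eu$ satisfies $|\bar u|\le\sqrt{11}$.

*Step 1: $C$ contains a ball around $\bar u$.* Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ gives

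$$\sqrt n\;\mathbb E|\langle u,z\rangle|\ge|z|/162 .$$

The left side is the support function of the compact convex set $\{\sqrt n\,\mathbb E[h(u)u]:|h|\le1\}$. This set therefore contains $\mathbb B/162$. Since $\mathbb E[(1+h(u))u]\in C$ whenever $|h|\le1$, we get

$$162\,\bar u+\mathbb B\subseteq C.\tag{3}$$

In particular, $C$ has non-empty interior.

*Step 2: a shifted Gaussian vector is close to $C$.* Let $M=\mathbb E\,uu^{\mathsf T}$ and $T=(6nM)^{-1}$. The matrix $T$ is symmetric with operator norm at most $1$. Let $G$ be a standard Gaussian vector independent of $u$, and put

$$t=\tfrac12\sqrt{\log(2n)},\qquad\phi_u=\exp\!\big(t\langle Tu,G\rangle-\tfrac12t^2|Tu|^2\big),\qquad\xi_u=\phi_u-1-t\langle Tu,G\rangle .$$

Since $\phi_u>0$, for every value of $G$ the following vector lies in $C$:

$$\frac{6n}t\,\mathbb E_u[\phi_uu]=\frac{6\sqrt n}t\,\bar u+G+Z,\qquad\text{where }Z=\frac{6n}t\,\mathbb E_u[\xi_uu].\tag{4}$$

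Let $u'$ be an independent copy of $u$, and put $\sigma=\langle u,T^2u'\rangle\in[-1,1]$. The Gaussian moment generating function gives

$$\mathbb E_G[\xi_u\xi_{u'}]=e^{t^2\sigma}-1-t^2\sigma\in[0,\,e^{t^2}\sigma^2].$$

Conditioning on $u'$ gives $\mathbb E\langle u,u'\rangle^2\le11/n$ and $\mathbb E\sigma^4\le121/n^2$. By Cauchy–Schwarz,

$$\mathbb E|Z|^2\le\frac{36n^2}{t^2}\,e^{t^2}\,\mathbb E\big[|\langle u,u'\rangle|\,\sigma^2\big]\le\frac{36\cdot37\sqrt n\,e^{t^2}}{t^2}=O\!\left(\frac{n^{3/4}}{\log(2n)}\right).$$

*Step 3: the test function.* Put $s=(2\,\mathbb E|Z|^2)^{1/2}$ and

$$w=\Big(\frac{6\sqrt n}t+162(s+1)\Big)\bar u,\qquad\text{so that}\quad|w|=O\big(\sqrt{n/\log(2n)}\big).$$

With probability at least $1/2$ we have $|Z|\le s$. In that event, for each $v\in\mathbb B$, the vector $G+w+v$ is the sum of the vector (4) and $162(s+1)\bar u+v-Z$. The latter lies in $C$ by (3). Hence the closed set $E=\{x:x+w+\mathbb B\subseteq C\}$ has $\gamma(E)\ge1/2$.

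Let $\chi=(1-\operatorname{dist}(\cdot,E))_+$. Then $\chi(x)=0$ whenever $x+w\notin C$, and

$$\|\nabla\chi\|_\gamma^2\le1-\gamma(E)\le\gamma(E)\le\|\chi\|_\gamma^2 .$$

Lemma 3 gives $\sqrt k\le1+|w|/2$, as required. $\square$

**Proof of Theorem 1.** Let $\mu=\mathbb Er$. There are three cases.

*Case 1: $\mu\notin C$.* Some inequality $\langle a,x\rangle\ge b_i$ of the guard has $\langle a,\mu\rangle<0$. By Lemma 1, the polynomial $(\langle a,x\rangle-b_i+R)/|\langle a,\mu\rangle|$ yields a 1-pRSM.

*Case 2: $\mu=0$.* Change coordinates linearly so that the covariance is the identity. If $C$ has a strict quartic witness, then Lemma 2(3) gives a 4-pRSM. Otherwise Lemma 2(1) and Proposition 1 bound the degree of every ranking polynomial.

*Case 3: $\mu\in C\setminus\{0\}$.* Choose linear coordinates $x=(\tau,y)\in\mathbb R\times\mathbb R^{n-1}$ in which $\mu=(1,0)$ and the $y$-part of $r$ has identity covariance. Every inequality of the guard has a non-negative coefficient of $\tau$. The homogeneous parts of those with coefficient zero define a cone $C'\subseteq\mathbb R^{n-1}$, which is the whole space if there are none.

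Suppose that $C'$ has a strict quartic witness. Then $C'\ne\mathbb R^{n-1}$, by the mean-value inequality at the origin. So the inequalities without $\tau$ define a fair loop in $y$, and this loop has a 4-pRSM for the same constant $R$. Its head polynomial, read as a function of $(\tau,y)$, yields a 4-pRSM for $P$ by Lemma 1.

Otherwise Proposition 1 applies to $C'$. Let $g$ be a ranking polynomial. Give $\tau$ weight $2$ and each $y_i$ weight $1$. Let $F$ be the part of $g$ of highest weighted degree $k$, so that $k\ge\deg g$. By Taylor's formula,

$$\mathcal Dg=\partial_\tau F+\tfrac12\Delta_yF+(\text{terms of weighted degree at most }k-3).$$

If $y$ is interior to $C'$, then $(s^2,sy)\in\Gamma$ for all large $s$. Letting $s\to\infty$ gives

$$F(1,y)\ge0,\qquad(\partial_\tau F+\tfrac12\Delta_yF)(1,y)\le0 .$$

Since $C'$ has non-empty interior, both inequalities extend to all of $C'$.

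The polynomial $f(y)=F(1,y)$ is non-zero, and weighted homogeneity gives $2\partial_\tau F(1,y)=kf(y)-\langle y,\nabla f(y)\rangle$. Thus $(\dagger)$ holds on $C'$, and $\deg g\le k\le c_0(n-1)/\log(2n-2)$.

This proves the dichotomy. The last claim follows from Lemma 1, after enlarging $c_1$ so that $c_1n/\log n\ge4$. $\square$

## Appendix C. Proofs for the Lower Bound

**Proof of Lemma 5.** Assume $N\ge5$ and $d\ge2$. The design $X_2$ has mean zero and spans $\mathbb R^N$. So the atoms of level two span $\mathbb R^n$, and $(1,0)$ is a combination of all of them with positive coefficients. Hence $(1,0)$ is interior to $C_0$.

Suppose that $p$ is a witness of degree $k$ with $2\le k\le d$. Then $p(1,0)>0$. Let $\bar p(m,y)$ be the average of $p(m,Oy)$ over all orthogonal matrices $O$. This is a form of degree $k$ with $\bar p(1,0)>0$, and the averaging commutes with $\Delta$.

By the design property, $\bar p(m,y)$ and $\Delta\bar p(m,y)$ are the weighted averages of $p$ and $\Delta p$ over the points $(m,|y|\omega)$, $\omega\in X_k$. If $m\ge\varepsilon_k|y|$, these points lie in $C_0$, because

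$$(m,|y|\omega)=|y|\,(\varepsilon_k,\omega)+(m-\varepsilon_k|y|)\,(1,0).$$

Hence $\bar p$ satisfies $(\dagger)$ on the circular cone $\{m\ge\varepsilon_k|y|\}$.

We apply Lemma 3 to this cone, with

$$\chi(m,y)=m_+\,\zeta(y),\qquad\zeta(y)=\min\{1,(2-|y|/\sqrt{2N})_+\},\qquad w=(\sqrt k/2,\,0).$$

The support condition holds because $2\sqrt{2N}\,\varepsilon_k<\sqrt k/2$. By Markov's inequality, $\zeta=1$ on a ball of Gaussian measure at least $1/2$. Therefore

$$\frac{\|\nabla\chi\|_\gamma^2}{\|\chi\|_\gamma^2}=1+\frac{\|\nabla\zeta\|_\gamma^2}{\|\zeta\|_\gamma^2}\le1+\frac1{2N}\le1.1 .$$

Lemma 3 gives $\sqrt k\le\sqrt{1.1}+\sqrt k/4$. Thus $k\le1.1\cdot16/9<2$, a contradiction. $\square$

**Proof of Lemma 6.** We use two classical facts (see [8, 16, 17]) about the monic Gegenbauer polynomials $\Pi_j$, which are orthogonal for the weight $(1-t^2)^{(n-3)/2}$ on $[-1,1]$.

- For a unit vector $v$, the function $Z_v(x)=|x|^D\,\Pi_D(\langle v,x\rangle/|x|)$ is a harmonic form of degree $D$.
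- The recurrence $\Pi_{j+1}=t\Pi_j-\beta_j\Pi_{j-1}$ holds with $\beta_j=\dfrac{j(j+n-3)}{(2j+n-2)(2j+n-4)}$.

The zeros of $\Pi_D$ are thus the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_1},\dots,\sqrt{\beta_{D-1}}$. Since $\beta_j\le j/n$, they lie in $[-\rho,\rho]$. As $\Pi_D$ is even, it is a product of $D/2$ factors $t^2-t_i^2$ with $|t_i|\le\rho$. Consequently,

$$\Pi_D(t)\ge-\rho^D\ \text{ for all }t,\qquad\Pi_D(t)\ge(\theta^2-\rho^2)^{D/2}\ \text{ for }t\ge\theta>\rho .$$

Consider the harmonic form $H=\sum_i(\theta_i^2-\rho^2)^{-D/2}Z_{v_i}$. At a unit vector of $C$, at least one summand is at least $1$, and the $i$-th summand is always at least $-(\theta_i^2/\rho^2-1)^{-D/2}$. So $H\ge2\delta$ on these vectors for some $\delta>0$.

The form $p=H-\delta|x|^D$ is then positive on $C\setminus\{0\}$, and $\Delta p=-\delta D(D+n-2)|x|^{D-2}$. $\square$

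**Proof of Lemma 7.** Let $\kappa=\lfloor D/\log(2n)\rfloor$. For large $n$ we have $D\ge8$ and

$$1\le\frac D{2\log(2n)}\le\kappa\le d\le n .$$

*The caps.* The first cap has centre $(1,0)$ and threshold $\alpha=2\rho=4\sqrt{D/n}$.

The other caps are indexed by *words*. A word is a non-empty sequence $S=(a_1,\dots,a_q)$ of atoms whose levels $k_1,\dots,k_q\in\{2,\dots,d\}$ satisfy $k_1+\dots+k_{q-1}<\kappa$. The centre $v_S$ is the unit vector in the direction of $\sum_i\varepsilon_{k_i}a_i$. This sum is non-zero because its first coordinate is positive. The threshold is

$$\theta_S=\sqrt{K/(\Lambda D)},\qquad\text{where }K=\max\{\kappa,k_q\}.$$

*The caps cover the unit vectors of $C_0$.* Let $x\in C_0$ be a unit vector outside the first cap. Write $x=\sum_a\lambda_aa$ over the atoms, with $\lambda_a\ge0$, and let $k(a)$ be the level of $a$. The first coordinate of $x$ is $\sum_a\lambda_a\varepsilon_{k(a)}$, and it is less than $\alpha$.

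We build a vector $v$ greedily, starting from $v=0$. If $|v|\le1/2$, then

$$\sum_a\lambda_a\langle a,x-v\rangle=\langle x,x-v\rangle\ge\tfrac12 .$$

So some atom $a$, of level $k$ say, satisfies $\langle a,x-v\rangle\ge\varepsilon_k/(2\alpha)$. Replace $v$ by $v+sa$, where $s=\varepsilon_k/(4\alpha)$. Since $|a|^2\le2$, this decreases $|x-v|^2$ by at least

$$4s^2-2s^2=\frac{\varepsilon_k^2}{8\alpha^2}=\frac k{\Lambda D}.$$

Stop as soon as the total level of the chosen atoms is at least $\kappa$, or $|v|>1/2$. The chosen atoms form a word $S$ with $v_S=v/|v|$. Since $|x-v|<1$, we have $\langle x,v_S\rangle>|v|/2>0$. There are two cases.

- If the total level is at least $\kappa$, then it is at least $K$. Hence $1-\langle x,v_S\rangle^2\le|x-v|^2\le1-\theta_S^2$.
- If $|v|>1/2$, then $\langle x,v_S\rangle>1/4\ge\theta_S$.

In both cases $\langle x,v_S\rangle\ge\theta_S$.

*The sum is less than one.* The first cap contributes $3^{-D/2}$.

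There are at most $n^k$ atoms of level $k$, and an integer $j$ has at most $2^j$ compositions. So there are at most $(2n)^j$ sequences of atoms of total level $j$. The number of possible prefixes $(a_1,\dots,a_{q-1})$ is therefore at most $(2n)^\kappa\le e^D$.

Fix the level $k$ of the last atom, and with it $K=\max\{\kappa,k\}$. Then

$$z:=\frac{\theta_S^2}{\rho^2}=\frac{Kn}{4\Lambda D^2}\ge\frac n{8\Lambda D\log(2n)}\ge z_0 .$$

In particular $\theta_S>\rho$, and each such word contributes at most $(2/z)^{D/2}$.

Put $\sigma=K/D\le1/4$, so that $n/K=4\Lambda z/\sigma^2$. Using $\sigma^{-2\sigma}\le e$, the number of choices for the last atom is at most

$$\binom{N+K}K\le\Big(\frac{2en}K\Big)^K=\Big(\frac{8e\Lambda z}{\sigma^2}\Big)^{\sigma D}\le\big(e\,(8e\Lambda z)^{1/4}\big)^D .$$

The words ending in level $k$ thus contribute at most

$$\big(e^2(8e\Lambda z)^{1/4}(2/z)^{1/2}\big)^D=\Big(\frac{32e^9\Lambda}z\Big)^{D/4}\le2^{-D}.$$

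The whole sum is at most $3^{-D/2}+d\,2^{-D}<1$. $\square$

**Proof of Theorem 2.** By Lemmas 6 and 7, $C_0$ has a strict witness $p$ of degree $D$. The section $C_0\cap\{m=1\}$ is a polytope, and the strict inequalities for $p$ hold on a neighbourhood of it in the hyperplane $\{m=1\}$. Choose a rational polytope that contains the section and lies in this neighbourhood. Let $C=\{x:Ax\ge0\}$ be the cone that it spans, with $A$ rational.

The form $p$ is a strict witness for $C$. Since $C\supseteq C_0$, Lemma 5 shows that $C$ has no witness of degree at most $d$. The uniform step has mean zero, and its covariance is one third of the identity. Lemmas 1 and 2 now give $D/4<\deg(P)\le D$. $\square$

## Appendix D. Proof of Theorem 3

Suppose that $P$ has no 2-pRSM. By Lemma 2, $C$ has an interior point $h$, and there is no strict quadratic witness. Separation, as in the proof of Lemma 4, gives unit vectors $u_i\in C$ and non-negative numbers $c_i,\lambda_j$, not all zero, with

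$$\sum_ic_iu_iu_i^{\mathsf T}=\sum_j\lambda_j\Sigma_j .$$

Taking traces shows that both sides are non-zero, so the right side is positive definite. Change coordinates to make it the identity, rescale the $u_i$ to unit length, and discard zero coefficients. Then $c_i>0$ and $\sum_ic_i=n$.

Let $p$ be the leading form of a ranking polynomial of degree $k$. On $C$ we have $p\ge0$ and $\Delta p=\sum_j\lambda_j\Delta_jp\le0$. Hence $p>0$ in the interior of $C$.

For small $\delta>0$, the vectors $v_i=u_i+\delta h$ are interior to $C$, and $M=\sum_ic_iv_iv_i^{\mathsf T}$ is invertible. Put $\beta=k/n$. For positive $t_i$, define

$$\Phi(t)=\log p\Big(\sum_ic_it_iv_i\Big)-\beta\sum_ic_i\log t_i .$$

This function is invariant under scaling of $t$. On the simplex $\sum_it_i=1$ its first term is bounded, and its second term tends to $+\infty$ at the boundary. So $\Phi$ attains a global minimum at some $t$ with positive entries.

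At this minimum, put $x=\sum_ic_it_iv_i$ and $\xi=\nabla\log p(x)$. The first-order conditions read $\langle v_i,\xi\rangle=\beta/t_i$. In particular, $\xi\ne0$.

For each coordinate $q$, vary $t_i$ at rate $(M^{-1}v_i)_q$. Then the velocity of $x$ is the $q$-th standard basis vector. The second derivative of $\Phi$ in each of these directions is non-negative. Summing over $q$, and using $\Delta\log p=\Delta p/p-|\nabla\log p|^2$, we get

$$0\le\Delta\log p(x)+\beta\sum_i\frac{c_i|M^{-1}v_i|^2}{t_i^2}\le-|\xi|^2+\frac{\max_i|M^{-1}v_i|^2}\beta\;\xi^{\mathsf T}M\xi .$$

Hence $\beta\le\|M\|_{\mathrm{op}}\max_i|M^{-1}v_i|^2$. The right side tends to $1$ as $\delta\to0$, so $k\le n$. The last claim of the theorem follows from Lemma 1. $\square$
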